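# Early Stopping and Effective Size in Two-Layer Networks with Surplus Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the generalization error of an oversized two-layer network evolves when both layers are trained by gradient flow, from a random start, on one noisy sample. The inputs are Gaussian in dimension $p\to\infty$, and the target is a positive combination of a fixed number $k$ of orthogonal neurons. The activation $\varphi$ is smooth, bounded and even, with first nonzero Hermite coefficient in degree $s\ge4$. The network has $m\le p^{6/5}$ neurons with unit input weights, and there are $n\ge p^{s+2}$ examples with Gaussian noise of variance $\sigma^2$.

Call the excess error, in units of $\sigma^2/n$, the *effective size*. After an initial phase, and until shortly before $t_c=(\ln p)/(2\lambda)$, it equals
$$(1+o(1))\,[\,kp+(m-k)e^{2\lambda t}\,],\qquad \lambda=\sigma^2\,\mathbf E[\varphi'^2]\,p/n .$$
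If $m\to\infty$, it is of order $mp$ at $t_c$. A surplus neuron thus costs one parameter when learning is stopped early, and order $p$ parameters at $t_c$. For $m=o(p)$, the network stopped at time $n/p^2$ agrees to leading statistical order with a network of the correct size trained for arbitrarily long.

## 1 INTRODUCTION

Wang, Venkatesh and Judd [12] reported that a feedforward network stopped at the right time generalizes about equally well whatever its size, once it is large enough. They proposed that stopping acts as network size selection, and introduced a time-dependent effective size to express this. Later experiments [3] support the observation.

Their theorems, however, concern machines whose hidden layer is fixed. In such a machine of fixed size, the initial error decays and the noise is fitted on the same time scale, and stopping gains little asymptotically [1]. Recent sharp bounds for early stopping [6, 14] also assume fixed features. Fukumizu [5] argued that strong overtraining comes from surplus *trainable* hidden units, with experiments on perceptrons and an analysis of linear networks.

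More is now known about trainable hidden layers. For matrix recovery from a small initialization, early stopping attains the rate of the true rank [4]. Montanari and Urbani [9] used non-rigorous dynamical mean field theory to show that feature learning and overfitting occur on different time scales in large networks. Martin, Biroli and Bach [8] studied quadratic networks by related methods. Ren, Nichani, Wu and Lee [11] proved that online gradient descent recovers targets of the kind considered here, with many more target neurons than we allow. Their algorithm uses fresh examples, so it cannot overtrain. To our knowledge, no earlier theorem gives the exact leading error of a nonlinear network of growing width from a random start through the onset of overtraining.

We prove such a theorem under the assumptions of Section 2. Section 3 states it and analyzes three phases of learning, Section 4 computes the effective size, and Section 5 treats size selection.

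Two ideas are borrowed. The race among neurons in the first phase is a variant of the greedy selection in [11], where $s$ plays the role of the information exponent of [2]. Slow motion along a manifold of minimizers has been studied for algorithmic noise [7]; here it is driven by the fixed noise in the sample. The count of one parameter per surplus neuron also appears in Watanabe's upper bound for Bayesian learning [13].

## 2 THE LEARNING MACHINE

Write $\varphi_u(x)=\varphi(u\cdot x)$. The learner receives $n$ independent copies of $(X,y)$, where
$$y=f^*(X)+\xi,\qquad f^*=\sum_{i=1}^k a_i^*\varphi_{\theta_i},$$
and $X\sim N(0,I_p)$ and $\xi\sim N(0,\sigma^2)$ are independent. The machine is $f=\sum_{j=1}^m a_j\varphi_{w_j}$ with $|w_j|=1$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, $P$ for expectation and $P_n$ for the sample mean. We assume the following.

**A1.** The function $\varphi$ is even and smooth, and it and each of its derivatives are bounded. For standard normal $Z$, $\mathbf E\varphi(Z)=\mathbf EZ^2\varphi(Z)=0$ and $\mathbf E\varphi(Z)^2=1$.

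For unit vectors, Mehler's formula then gives $\langle\varphi_u,\varphi_v\rangle=\kappa(u\cdot v)$. Here
$$\kappa(\rho)=c_s\rho^s+c_{s+2}\rho^{s+2}+\cdots$$
is smooth on $[-1,1]$, has nonnegative coefficients, and has $c_s>0$ for an even $s\ge4$. Put $\kappa_1=\kappa'(1)=\mathbf E\varphi'(Z)^2$. A multiple of $\cos z-\frac14e^{3/2}\cos2z-\frac34e^{-1/2}$ is an example with $s=4$.

**A2.** The $\theta_i$ are orthonormal. The number $k$, the weights $a_i^*>0$ and $\sigma>0$ are fixed.

**A3.** We have $p\to\infty$, $k\le m\le p^{6/5}$ and $n\ge p^{s+2}$.

Initially $a_j=0$, and the $w_j$ are uniform on the sphere, independent of each other and of the sample. All weights follow the gradient flow of $\frac12P_n(y-f)^2$:
$$\dot a_j=R(w_j),\qquad \dot w_j=a_j\nabla R(w_j),\qquad R(u)=P_n[(y-f)\varphi_u].\tag{1}$$
Here $\nabla$ is the gradient on the sphere. With $N(u)=P_n[\xi\varphi_u]$ and $U(v,u)=(P_n-P)[\varphi_v\varphi_u]$,
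$$R(u)=N(u)+\sum_i a_i^*\big[\kappa(\theta_i\cdot u)+U(\theta_i,u)\big]-\sum_l a_l\big[\kappa(w_l\cdot u)+U(w_l,u)\big].\tag{2}$$

We use the notation
$$\varepsilon=p^{-1/2},\quad \Lambda=\ln p,\quad \delta=\sqrt{p/n},\quad \lambda=\sigma^2\kappa_1p/n,\quad G=N/\sqrt\lambda .$$
Thus $m\le\varepsilon^{-2.4}$ and $\delta\le\varepsilon^{s+1}\le\varepsilon^5$. A quantity is $\tilde O(v)$ if it is $O(v\Lambda^C)$ for some $C$, and $\tilde o(v)$ if it is $o(v\Lambda^{-C})$ for every $C$. Constants may depend on $\varphi,k,a^*,\sigma$ unless stated otherwise, and estimates are uniform over neurons. Derivatives of norms and maxima are upper right derivatives.

**Lemma 2.1** *There is a $B$ depending only on $\varphi$ such that, with probability tending to one, $N/\sigma$, $U$ and their first two derivatives are bounded by $B\delta$ in operator norm, for arguments in the unit ball.*

*Proof.* Each function, evaluated on direction vectors, is a centered empirical process indexed by a bounded convex set of dimension at most $6p$. Take $q=12p$. An increment of one summand over a distance $\eta$ has $L^2$ norm at most $C\eta$ and $L^q$ norm at most $Cq^2\eta$, since it involves at most four Gaussian factors.

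For i.i.d. centered variables, Rosenthal's inequality in the form of [10, Theorem 4.1] gives
$$\Big\|\sum_{i\le n}Y_i\Big\|_q\le C\big(\sqrt{nq}\,\|Y_1\|_2+qn^{1/q}\|Y_1\|_q\big).$$
As $n\ge p^6$, increments of the process have $L^q$ norm at most $C\delta\eta$, and its value at one point has $L^q$ norm at most $C\delta$.

Chain along $2^{-r}$-nets of cardinality $(C2^r)^{6p}$. Level $r$ contributes $C2^{r/2}2^{-r}\delta$ to the $L^q$ norm of the supremum. Sum over $r$ and apply Markov's inequality. □

In particular $G$, $\nabla G$ and the Lipschitz constant of $\nabla G$ are bounded by some $B_1=B_1(\varphi)$. Let $\gamma_j=\sqrt n\,N(w_j(0))/\sigma$. Let $z_j(\ell)$, $\ell\in\mathbb R$, be the gradient line defined by $z_j'=\nabla G(z_j)$ and $z_j(0)=w_j(0)$.

**Lemma 2.2** *With probability tending to one, for all $i$ and all $j\ne l$:*

1. *$\theta_i\cdot w_j(0)$, $w_l(0)\cdot w_j(0)$ and $\theta_i\cdot\nabla G(w_j(0))$ are $\tilde O(\varepsilon)$. Also $\gamma_j=\tilde O(1)$ and $|\nabla G(w_j(0))|^2=1+\tilde O(\varepsilon)$.*
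2. *For $|\ell|,|\ell'|\le(\ln\Lambda)^2$, both $|\theta_i\cdot z_j(\ell)|$ and $|z_l(\ell')\cdot z_j(\ell)|$ are at most $\varepsilon^{1-o(1)}$.*
3. *Given the inputs and initial weights, the $\gamma_j$ are jointly centered Gaussian, with variances $1+o(1)$ and covariances $o(1)$.*

*Proof.* Condition on the initial weights and on inputs for which $U$ obeys Lemma 2.1. The covariance of $\gamma_j$ and $\gamma_l$ is $\kappa(w_j(0)\cdot w_l(0))+O(\delta)$. The vector $\nabla G(w_j(0))$ is Gaussian, with covariance $p^{-1}(I+O(\delta))$ on the tangent space. Gaussian and spherical tail bounds now give 1 and 3.

For 2, condition instead on the sample. Since $G$ is even, the map $w_j(0)\mapsto z_j(\ell)$ is odd, and it is $e^{B_1|\ell|}$-Lipschitz. For a fixed unit vector $v$, Lévy's concentration inequality gives
$$\Pr\{|v\cdot z_j(\ell)|>\varepsilon\Lambda e^{B_1|\ell|}\}\le2e^{-c\Lambda^2}.$$
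Apply this with $v=\theta_i$ and with $v=z_l(\ell')$, which is conditionally independent of $w_j(0)$. Take a union bound over the indices and a grid of mesh $\varepsilon$ in $\ell,\ell'$. The lines have bounded speed, so the estimate extends between grid points. □

## 3 GENERALIZATION DYNAMICS AND STOPPING TIME

### 3.1 THE MAIN THEOREM

In [12], a linear machine with $d$ weights trained to the limit has excess error asymptotic to $\sigma^2d/n$. We accordingly define the effective size at time $t$ by
$$d(t)=n\|f_t-f^*\|^2/\sigma^2 .$$
Our machine has $mp$ free parameters, and a machine of the correct size has $kp$.

The functions $\varphi_{\theta_i}$ and $\varphi'(\theta_i\cdot x)(z\cdot x)$, for $z\perp\theta_i$, span a space of dimension $kp$. Let $(\psi_\alpha)$ be an orthonormal basis of this space, and put
$$\hat f=f^*+\sum_\alpha P_n[\xi\psi_\alpha]\,\psi_\alpha .$$
This is the first-order expansion of least squares in the machine of the correct size. Finally, set
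$$t_0=\max\{p^s,\ln^2n\},\qquad t_c=\frac{\ln p}{2\lambda}.$$

**Theorem 3.1** *Assume A1 to A3, and fix $T>0$.*

**(a)** *For every sequence $\omega_p\to\infty$, uniformly in $t_0\le t\le t_c-\omega_p/\lambda$,*
$$d(t)=(1+o_P(1))\,\big[\,kp+(m-k)e^{2\lambda t}\,\big].$$

**(b)** *There are $c,C>0$ depending only on $\varphi$ such that, if $m\to\infty$, then with probability tending to one*
$$c\,mp\le d(t)\le C\,mp\qquad\text{for all }t_c\le t\le t_c+T/\lambda .$$

**(c)** *With probability tending to one, there are $k$ neurons whose sum is within $o(\delta)$ of $\hat f$ in $L^2$, uniformly in $t_0\le t\le t_c+T/\lambda$. On this interval all other output weights are $O(\delta)$. If $m=k$, the statement holds for all $t\ge t_0$.*

The proof occupies the rest of this section and Section 4. We work on the events of Lemmas 2.1 and 2.2 and of Lemma 3.3 below. Several times we assume a bound provisionally and recover it with strict improvement. Continuity in time then justifies the assumption.

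### 3.2 THE FIRST PHASE: FINDING THE TARGET

We first show that a neuron which has found a target neuron stays with it. Suppose the targets in a set $J$ are matched to distinct neurons. Relabel so that neuron $i$ is matched to target $i$, and use evenness to choose the sign of $\theta_i$ so that $\theta_i\cdot w_i\ge0$. Let
$$D^2=\sum_{i\in J}\big[(a_i-a_i^*)^2+|w_i-\theta_i|^2\big].$$

**Lemma 3.2** *While $\sum_l|a_l|$ is bounded and $D$ is below a small constant,*
$$\dot D\le-cD+C\delta+C\sum_{l\notin J}|a_l|\max_{i\in J}|\theta_i\cdot w_l|^3 .$$

*Proof.* By (2), the matched weights follow a perturbed gradient flow of
$$L_J=\tfrac12\Big\|\sum_{i\in J}(a_i\varphi_{w_i}-a_i^*\varphi_{\theta_i})\Big\|^2 .$$
Since $\kappa,\kappa',\kappa''$ vanish at zero, the Hessian $H$ of $L_J$ at the target is diagonal, with entries $1$ and $(a_i^*)^2\kappa_1$. The third derivatives are bounded independently of $p$. Hence $L_J$ contributes at most $-cD$ to $\dot D$.

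The fields $N$ and $U$ contribute $O(\delta)$, and unmatched targets contribute $O(D^3)$. A neuron $l\notin J$ contributes $O(|a_l|(D+\max_{i\in J}|\theta_i\cdot w_l|)^3)$. Absorb the terms in $D^3$. □

The matching is decided by an idealized **race**, run in the time $\tau=\varepsilon^{2s-2}t$. Write $w_j(0)=\tilde w_j/|\tilde w_j|$ with $\tilde w_j$ standard Gaussian, and put $x_{ji}(0)=\theta_i\cdot\tilde w_j$. These variables are i.i.d. standard normal. With probability tending to one, all of them equal $\theta_i\cdot w_j(0)/\varepsilon+\tilde O(\varepsilon)$.

Let $I$ be the set of unclaimed targets, initially all of them. Each surviving neuron obeys
$$\frac{dx_j}{d\tau}=F_I(x_j)\,\mathrm{grad}\,F_I(x_j),\qquad F_I(x)=c_s\sum_{i\in I}a_i^*x_i^s .\tag{3}$$
When a coordinate $x_{ji}$ blows up, neuron $j$ *claims* target $i$, and both leave the race. Let $0=\tau_0<\tau_1<\dots<\tau_k$ be the start and the claim times. Ties have probability zero.

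The race has two elementary properties. First, each $|x_{ji}|$ is nondecreasing, and the unclaimed coordinates $x_{j,I}$ satisfy
$$\frac{d}{d\tau}|x_{j,I}|\asymp|x_{j,I}|^{2s-1}.\tag{4}$$
Second, the quantities $h_{ji}=|x_{ji}|^{2-s}/a_i^*$, for $i\in I$, all decrease at the same rate. That is,
$$h_{ji}(\tau)=h_{ji}(0)-q_j(\tau),\qquad \frac{dq_j}{d\tau}=s(s-2)c_sF_I(x_j).\tag{5}$$
A claim occurs when one of them reaches zero.

**Lemma 3.3** *With probability tending to one, $\tau_k=O(\Lambda^{2s-2})$. Moreover, throughout each stage $[\tau_{r-1},\tau_r]$, all coordinates of all neurons in the race are $\tilde O(1)$, except the one that blows up at $\tau_r$.*

*Proof.* With probability tending to one, all initial coordinates are at most $\Lambda$ in absolute value, and those of the first $k$ neurons are at least $1/\Lambda$. At least one of these $k$ neurons is present in each stage, so (4) bounds the length of the stage by $C\Lambda^{2s-2}$.

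By monotonicity and (5), it remains to exclude two events, for all $j$, $i$ and $r$:

- Neuron $j$ makes none of the first $r$ claims, target $i$ is unclaimed during stage $r$, and $h_{ji}(\tau_r)\le\Lambda^{-s-1}$.
- Neuron $j$ makes one of the first $r$ claims, and $|h_{ji}(0)-h_{ji'}(0)|\le\Lambda^{-s-1}$ for some $i'\neq i$.

Condition on all initial coordinates except $\zeta=|x_{ji}(0)|$. Until $j$ makes a claim, the other neurons race as if $j$ were absent. In (5), the rate of $q_j$ increases with $q_j$ and decreases with $h_{ji}(0)$. By comparison of scalar differential equations, the event $W_{jr}$ that $j$ makes one of the first $r$ claims is therefore a half-line $\{\zeta>\zeta_0\}$, up to its endpoint.

For $\zeta\le\Lambda$, changing $h_{ji}(0)$ by $2\Lambda^{-s-1}$ changes $\zeta$ by at most $\eta=C\Lambda^{-2}$. In the first event, lowering $h_{ji}(0)$ by this amount produces $W_{jr}$. So in either event $\zeta$ lies in one of at most $k$ intervals of length $O(\eta)$ inside $[\zeta_0-\eta,\Lambda]$.

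The hazard rate of $\zeta$ is $O(\Lambda)$ on $[0,\Lambda+1]$. The conditional probability is thus at most $C\Lambda\eta\Pr\{\zeta>\zeta_0\}$. Take expectations and sum over $j$, using $\sum_j\Pr(W_{jr})=r\le k$. The total is $O(1/\Lambda)$. □

The last step avoids a factor $m$ in the union bound, and this is what allows the width to grow. We now show that the network follows the race, in the sense that
$$w_j=w_j(0)+\varepsilon\sum_i\big(x_{ji}(\tau)-x_{ji}(0)\big)\theta_i+\tilde o(\varepsilon).\tag{6}$$

**Proposition 3.4** *For $r=0,\dots,k$ there is a time $T_r=\varepsilon^{2-2s}(\tau_r+\tilde o(1))$ with the following properties. The first $r$ claimants are matched to their targets, with $D=\tilde O(\varepsilon^3)$. Every other neuron has $a_j=\tilde O(\varepsilon^s)$ and satisfies (6) with $\tau=\tau_r$.*

*Proof.* Take $T_0=0$, and assume the statement for some $r<k$. Let $Q=\Lambda^A$, where $A$ is a large constant. Let $\tau'$ be the time at which the next claiming coordinate reaches $Q$ in absolute value. By (4), $\tau_{r+1}-\tau'\le CQ^{2-2s}$.

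*Waiting, up to $t'=\varepsilon^{2-2s}\tau'$.* Assume provisionally that $D\le\varepsilon^2$, that the survivors have $|a_j|\le\varepsilon^{s-1/2}$, and that the error in (6) is at most $\varepsilon/\Lambda$. Then every overlap of a survivor with a target or another neuron is $\tilde O(\varepsilon)$. Equation (2) gives $a_j=\tilde O(\varepsilon^s)$, and Lemma 3.2 gives $D=\tilde O(\varepsilon^3)$.

With $\hat x_{ji}=\theta_i\cdot w_j/\varepsilon$, equation (2) becomes
$$\dot a_j=-a_j+\varepsilon^s\big[F_I(\hat x_j)+\tilde o(1)\big],\qquad
\dot w_j=a_j\varepsilon^{s-1}\Big[\sum_i\partial_iF_I(\hat x_j)\theta_i+\tilde o(1)\Big].$$
Indeed, the errors in $R(w_j)$ are:

- $O(\delta)$ from $N$ and $U$;
- $\tilde O(D\varepsilon^{s-1})$ from the matched pairs;
- $\tilde O(m\varepsilon^{2s})$ from the other survivors;
- $\tilde O(\varepsilon^{s+2})$ from expanding $\kappa$.

The errors in $\nabla R(w_j)$ are at most $\varepsilon^{-1}$ times these, together with $\tilde O(\varepsilon^s)$ from the projection onto the sphere.

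The vector $\hat x_j$ has speed $\tilde O(\varepsilon^{2s-2})$. So after a time $\Lambda^2$, which has negligible effect on $w_j$, we have $a_j=\varepsilon^s[F_I(\hat x_j)+\tilde o(1)]$. Hence $\hat x_j$ solves (3) with a perturbation $\tilde o(1)$.

Within distance $O(1/\Lambda)$ of $x_j$, the vector field in (3) has Lipschitz constant at most $C(\Lambda^{2-2s}+|x_{j,I}|^{2s-2})$. By (4) and Lemma 3.3, the integral of this quantity up to $\tau'$ is $O(\ln\Lambda)$. Gronwall's inequality loses only a power of $\Lambda$, so $\hat x_j=x_j+\tilde o(1)$. Integrating $\dot w_j$ gives (6). All provisional bounds are recovered.

*Transit.* Let $j$ claim $i$, and put $\mu=\theta_i\cdot w_j$, with the sign of $\theta_i$ chosen so that $\mu>0$. At time $t'$ we have $\mu\sim Q\varepsilon$ and $a_j>0$. By (6) and Lemma 3.3, all other overlaps between two survivors, or between a survivor and a target, are at most $Z\varepsilon$. Here $Z$ is a power of $\Lambda$ *that does not depend on $A$*, and we take $A$ much larger than its exponent.

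Assume provisionally that these overlaps stay below $4Z\varepsilon$ and that $D\le\varepsilon^2$. By (2), the other survivors satisfy $|a_l|\le C(Z\varepsilon)^s$ and $|\dot w_l|\le C(Z\varepsilon)^{2s-1}$, while
$$\dot a_j=-a_j+a_i^*\kappa(\mu)+O((Z\varepsilon)^s),\qquad
\dot w_j=a_j\big[a_i^*\kappa'(\mu)(\theta_i-\mu w_j)+O((Z\varepsilon)^{s-1})\big].\tag{7}$$

Until $\mu=1/2$, the weight $a_j$ stays positive and bounded, and $\dot\mu\ge ca_j\mu^{s-1}$. One time unit after $\mu$ passes a level $\mu_0$, we have $a_j\ge c\mu_0^s$. Doubling $\mu$ from $\mu_0$ therefore takes time at most $C\mu_0^{2-2s}$.

After $\mu$ reaches $1/2$, equation (7) makes $|w_j-\theta_i|$ and $|a_j-a_i^*|$ decay exponentially, down to $O((Z\varepsilon)^{s-1})$. Define $T_{r+1}$ to be $\Lambda^2$ time units after $\mu$ first equals $1/2$. Then
$$T_{r+1}-t'\le C(Q\varepsilon)^{2-2s},\qquad \int_{t'}^{T_{r+1}}a_j\,dt\le C(Q\varepsilon)^{2-s}.$$

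The other survivors thus move by at most $C\varepsilon Z^{2s-1}Q^{2-2s}$. For a fixed unit vector $v\perp\theta_i$, the main term of (7) can only decrease $|v\cdot w_j|$. This overlap therefore increases by at most $C\varepsilon Z^{s-1}Q^{2-s}\le\varepsilon$.

Apply this to the other targets and to the components of the vectors $w_l(t')$ orthogonal to $\theta_i$. All the overlaps in question stay below $3Z\varepsilon$. Lemma 3.2 keeps $D=\tilde O(\varepsilon^3)$, so the provisional bounds are recovered.

Between $\tau'$ and $\tau_{r+1}$, the race coordinates of the other survivors also move by at most $CZ^{2s-1}Q^{2-2s}$. Finally, $T_{r+1}$ does not depend on $A$, and $A$ can be arbitrarily large. The errors in time and position are therefore $\tilde o(1)$ and $\tilde o(\varepsilon)$, as required. □

The first phase ends at $t_*=T_k=\tilde O(p^{s-1})$. Call the $k$ claimants the *core* and the remaining neurons *surplus*. This division depends only on the initial weights and the target.

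For a surplus neuron put $g_j=G(w_j)$. By (6), its displacement is $\tilde O(\varepsilon)$ and lies in the span of the $\theta_i$, up to $\tilde o(\varepsilon)$. Taylor expansion and Lemma 2.2(1) give
$$g_j(t_*)=\varepsilon\gamma_j/\sqrt{\kappa_1}+\tilde o(\varepsilon).\tag{8}$$

### 3.3 THE SECOND PHASE: SETTLING AT THE NOISE LEVEL

Let $\rho$ be the largest of $|w_j\cdot w_l|$ and $|\theta_i\cdot w_j|$, over all $i$ and surplus $j\ne l$. Let $Y$ be the largest of $D$ and the surplus $|a_j|$. Assume provisionally that
$$\rho\le\varepsilon^{0.99},\qquad Y\le\varepsilon^{2.5}.\tag{9}$$
For each surplus neuron, (2) gives
$$\dot a_j=-a_j+N(w_j)+O(Y\varepsilon^{1.5}),\qquad \dot w_j=a_j\big[\nabla N(w_j)+O(Y\varepsilon^{1.06})\big].\tag{10}$$

To check this, note that the core and the targets together contribute $O(Y\varepsilon^{2.97})$ to $R$ and $O(Y\varepsilon^{1.98})$ to $\nabla R$. The terms in $U$ contribute $O(Ym\delta)$ to both. The other surplus neurons contribute $O(Ym\rho^4)$ to $R$.

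For their contribution to $\nabla R$, the matrix with surplus columns $w_l$ has norm at most $(1+m\rho)^{1/2}$, by Gershgorin's theorem. Hence
$$\Big|\sum_{l\ne j}a_l\kappa'(w_l\cdot w_j)w_l\Big|\le CY\rho^3\sqrt{m(1+m\rho)}\le CY\varepsilon^{1.06}.$$

Since $m\rho^3=o(1)$, equation (10) and Lemma 3.2 imply $\dot Y\le-cY+C\delta$. This recovers the bound on $Y$ in (9), and gives $Y\le C\delta$ after a time $(\ln n)^{3/2}$.

Put $t_1=t_*+2(\ln n)^{3/2}$. Then $t_1\le t_0$ and $\lambda t_1\to0$. Because $|\dot w_j|\le CY(Y+\delta)$, the surplus neurons move by $\tilde o(\varepsilon)$ during $[t_*,t_1]$. So (8) also holds at $t_1$.

Once $Y\le C\delta$, we have $\dot g_j=O(\delta^2)$. The first equation in (10) then yields
$$b_j:=a_j/\sqrt\lambda=g_j+O(\varepsilon^{1.5})\qquad(t\ge t_1).\tag{11}$$

Now consider the core. Let $e$ be the tangential part of its deviation from the target; the normal part is $O(D^2)$. Let $S$ be the gradient of $\sum_ia_iN(w_i)$ at the target. Once $Y\le C\delta$, linearization gives
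$$\dot e=-He+S+O(m\delta^2+m\delta\varepsilon^{2.97})=-He+S+o(\delta).$$
Thus $e=H^{-1}S+o(\delta)$ for $t\ge t_1$. The matrix $H$ is the Gram matrix of the derivatives of the core function, and $S$ consists of their sample correlations with $\xi$. Consequently
$$\|f_t^{\rm core}-\hat f\|=o(\delta)\qquad(t\ge t_1).\tag{12}$$
If $m=k$, the condition on $\rho$ is empty and (12) holds for all $t\ge t_1$.

### 3.4 THE THIRD PHASE: OVERTRAINING

By (10) and (11), each surplus neuron takes the local value of the noise field as its output weight and climbs the square of that field. In the time $\nu=\lambda t$,
$$\frac{dw_j}{d\nu}=b_j\big[\nabla G(w_j)+O(\varepsilon^{1.06})\big],\qquad
\frac{dg_j}{d\nu}=b_j\big[|\nabla G(w_j)|^2+O(\varepsilon^{1.06})\big].\tag{13}$$
Note that $\lambda t_c=\ln(1/\varepsilon)$. Define
$$\bar g_j=\frac{\varepsilon e^\nu\gamma_j}{\sqrt{\kappa_1}},\qquad M_j=\frac{\varepsilon e^\nu(|\gamma_j|+1/\Lambda)}{\sqrt{\kappa_1}}.$$

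**Proposition 3.5** *The bounds (9) hold on $[t_1,t_c+T/\lambda]$. On this interval, for some $C_1$ depending only on $\varphi$,*
$$|g_j-\bar g_j|\le M_j\big(C_1M_j+o(1)\big).\tag{14}$$

*Proof.* We work up to the first failure of (9). Let $V_j=\int_{\lambda t_1}^\nu|b_j|\,d\nu'$. By (13) and Lemma 2.2(1),
$$|\nabla G(w_j)|^2=1+\tilde O(\varepsilon)+O(V_j),$$
where the last constant depends only on $\varphi$.

Consider times at which $M_j$ is below a small constant $c_0$, and assume provisionally that $|g_j|\le2M_j$. Then $V_j\le3M_j$ by (11), and
$$\frac{dg_j}{d\nu}=g_j+O(M_j^2)+\tilde O(\varepsilon)M_j+O(\varepsilon^{1.5}).$$
Multiply by $e^{-\nu}$ and integrate, using (8) at $t_1$. This gives (14), and recovers $|g_j|<2M_j$ if $c_0=c_0(\varphi)$ is small enough. When $M_j\ge c_0$, (14) follows from $|g_j|\le B_1$ after enlarging $C_1$.

Since $\gamma_j=\tilde O(1)$, the quantity $M_j$ cannot reach $c_0$ before $\nu=\ln(1/\varepsilon)-O(\ln\Lambda)$. The $b_j$ are bounded, so $V_j=O(\ln\Lambda)$ on the whole interval.

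Now compare $w_j$ with its own gradient line. Put $\ell_j=\int_{\lambda t_1}^\nu b_j\,d\nu'$ and $\Delta_j=w_j-z_j(\ell_j)$. Initially $\Delta_j=\tilde O(\varepsilon)$, and (13) gives
$$\frac{d|\Delta_j|}{d\nu}\le C|b_j|\big(|\Delta_j|+\varepsilon^{1.06}\big).$$
Hence $|\Delta_j|\le\tilde O(\varepsilon)e^{CV_j}=\tilde O(\varepsilon)$. As $|\ell_j|\le V_j$, Lemma 2.2(2) gives $\rho\le\varepsilon^{1-o(1)}$. This strictly improves (9), which therefore never fails. □

Together with (12), this proves Theorem 3.1(c).

## 4 THE EFFECTIVE SIZE OF THE MACHINE

It remains to add the contributions of the core and the surplus. In this section, sums over $j$ run over surplus neurons.

Given the inputs, the vector $(P_n[\xi\psi_\alpha])_\alpha$ is Gaussian. By Lemma 2.1, its covariance is $(\sigma^2/n)(I_{kp}+O(\delta))$. Therefore
$$n\|\hat f-f^*\|^2/\sigma^2=(1+o_P(1))\,kp.$$

The Gram matrix of the surplus functions $\varphi_{w_j}$ is $I+O(m\rho^4)=I+o(1)$. Their weighted sum has inner product
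$$O\Big(\delta\,\varepsilon^{2.97}\sqrt m\,\big(\textstyle\sum_ja_j^2\big)^{1/2}\Big)$$
with $f_t^{\rm core}-f^*$, which is negligible. By (12), uniformly on $[t_0,t_c+T/\lambda]$,
$$d(t)=(1+o_P(1))\Big[kp+\kappa_1p\sum_jb_j^2\Big].\tag{15}$$

The surplus set does not depend on the noise, so Lemma 2.2(3) applies to it. It gives $\sum_j(\gamma_j^2+\gamma_j^4)=O_P(m-k)$. If $m\to\infty$, Chebyshev's inequality gives two further facts. We have $\sum_j\gamma_j^2=(1+o_P(1))(m-k)$, and with probability tending to one at least $60\%$ of the surplus neurons have $|\gamma_j|\ge\frac12$.

*Proof of Theorem 3.1(a).* In the stated range, $\varepsilon e^\nu\le e^{-\omega_p}\to0$. By (11) and (14),
$$\sum_j(b_j-\bar g_j)^2\le C\sum_jM_j^4+o(1)\sum_jM_j^2=o_P\big((m-k)\varepsilon^2e^{2\nu}\big).$$
Therefore
$$\kappa_1p\sum_jb_j^2=e^{2\lambda t}\Big[\sum_j\gamma_j^2+o_P(m-k)\Big].\tag{16}$$
If $m\to\infty$, substitute (16) in (15). If $m$ is bounded, both (16) and $(m-k)e^{2\lambda t}$ are $o_P(p)$, and the same formula follows. Passing to subsequences covers the general case. □

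*Proof of Theorem 3.1(b).* The upper bound follows from (15) and $|b_j|\le B_1+o(1)$.

For the lower bound, let $c_1=\min\{1/(4C_1),\,1/(2\sqrt{\kappa_1})\}$, and consider a neuron with $|\gamma_j|\ge\frac12$. Its $M_j$ reaches $c_1$ by time $t_c$. At that moment (14) gives $|g_j|\ge c_1/2$.

From then on $b_j$ has the sign of $g_j$, so (13) gives $d|g_j|/d\nu\ge-O(\varepsilon^{1.06})$. Hence $|b_j|\ge c_1/3$ up to time $t_c+T/\lambda$. This applies to at least $60\%$ of the surplus neurons, and (15) completes the proof. □

The proof shows what the effective size counts. A core neuron uses all $p$ of its parameters. A surplus neuron at first uses only its output weight, because the gradient on its input weights is proportional to that small output weight. Each increase of the output weight speeds up the input weights, and their motion increases the output weight again. This feedback has rate $\lambda$, and it needs the time $(\ln p)/(2\lambda)$ to raise the cost of the neuron from $1$ to order $p$.

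## 5 NETWORK SIZE SELECTION

Let $f^{(k)}$ be a network with exactly $k$ neurons, trained by (1) on the same sample for any length of time beyond $t_0$.

**Corollary 5.1** *Assume A1 to A3, and let $\hat t=n/p^2$.*

1. *We have $d(\hat t)=(1+o_P(1))(kp+m)$. This is asymptotically the smallest value of $d$ on the interval in Theorem 3.1(a).*
2. *If $m=o(p)$, then*
$$\|f_{\hat t}-f^{(k)}\|^2=o_P\big(\|f^{(k)}-f^*\|^2\big).$$
*For any $\omega_p\to\infty$, the same holds uniformly over stopping times in $[\,t_0,\ (\ln(p/m)-\omega_p)/(2\lambda)\,]$.*
3. *If $m\to\infty$, continuing from $\hat t$ to $t_c$ multiplies the excess error by a factor of order $\min\{m,p\}$, with probability tending to one.*

*Proof.* For large $p$ we have $\hat t\ge t_0$, and $\lambda\hat t\to0$. Part 1 follows from Theorem 3.1(a). Part 3 then follows from Theorem 3.1(b).

For part 2, Theorem 3.1(c) places both $f^{(k)}$ and the core of $f_t$ within $o(\delta)$ of $\hat f$. At the stated times $(m-k)e^{2\lambda t}=o(p)$, so by (16) the surplus has norm $o_P(\delta)$. Finally, $\|\hat f-f^*\|$ is of order $\delta$. □

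Part 2 makes the proposal of [12] literal in this model: stopping a large network produces, to leading statistical order, the function that the smallest adequate network would have learned. The stopping time $\hat t$ needs no validation sample and no knowledge of $k$ or $\sigma^2$.

Part 1 marks the limit of this effect. The stopped error is insensitive to the width exactly when the number of neurons is small compared with the input dimension.

## 6 CONCLUDING REMARKS

For the networks studied here, the effective size starts its plateau at $kp+m-k$, grows by an explicit exponential law, and reaches the order of the full parameter count at $t_c$ when $m\to\infty$. The time $t_c$ depends on neither the width nor the target.

The restrictions are substantial. We treat gradient flow, Gaussian data, and orthogonal targets with positive weights. Assumption A1 excludes the hyperbolic tangent and ReLU, whose low-degree components couple the neurons strongly. The exponents in A3 have not been optimized, and they keep the number of parameters below the sample size. We give no lower bound on the error before $t_0$, and, when $m>k$, no description of it beyond $t_c+O(1/\lambda)$. Whether a comparable law holds when the machine has more parameters than examples remains open.
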